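# An elementary proof of consistency for energy distance and kernel two-sample survival tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matabuena and Madrid Padilla (2019) state that their energy distance and kernel tests for right-censored data are consistent against all fixed continuous alternatives. We give a short proof of consistency that uses no limit theorem for the Kaplan–Meier estimator, no theory of $U$-statistics and no asymptotic null distribution. It rests on a finite-sample bound for the Kaplan–Meier weights, derived from two binomial expectations. The original statement needs one correction: it can fail when the two distribution functions are proportional on the observable range. We give a counterexample, prove the theorem for every other alternative, and show that adding one term to the statistic removes the exception. The same argument covers the permutation test under equal censoring.

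## 1 Introduction

The two arms of a clinical trial are usually compared through right-censored survival times. The log-rank test is designed for proportional hazards and can miss other differences. This has motivated omnibus tests, which aim to detect any fixed difference given enough data; see for example Fernández and Rivera (2021).

Matabuena and Madrid Padilla (2019), hereafter MP, continuing Matabuena (2019), construct such tests by inserting normalized Kaplan–Meier weights into the energy distance (Székely and Rizzo, 2013) and the maximum mean discrepancy (Gretton et al., 2012). Their main result, Theorem 1, asserts consistency. Its proof uses the strong laws for censored $U$-statistics of Stute and Wang (1993b) and Bose and Sen (1999), which extend the strong law of Stute and Wang (1993a). It also uses a limiting null distribution. For this, MP apply Fernández and Rivera (2020) to the within-sample terms and state the limit of the between-sample term without proof.

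We use none of these results. We hold the lifetimes fixed, so that only the censoring is random. The number of subjects who escape censoring between consecutive lifetimes is then binomial. A direct calculation shows that a Kaplan–Meier average is close to the ordinary average one would have computed without censoring, and what remains is the variance of a sample mean.

The closest earlier argument is that of Mauro (1985). He proved combinatorially that the expected Kaplan–Meier integral of a nonnegative function is at most the true integral, and deduced a weak law for continuous integrands when both distributions have unbounded support. The first inequality of our Lemma 1 is a conditional form of his. The second, which we have not seen elsewhere, quantifies the inverse-probability-of-censoring interpretation of the weights (Satten and Datta, 2001). For permutation tests we use the observation that the permuted statistic need only tend to zero. This is due to Hoeffding (1952) and, for kernel tests, Rindt, Sejdinovic and Steinsaltz (2020).

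### 1.1 Summary of results

We work under the assumptions of MP. Subject $i=1,\dots,n_j$ of sample $j\in\{0,1\}$ has a lifetime $T_{j,i}\sim P_j$ and a censoring time $C_{j,i}\sim Q_j$. All these variables are independent and nonnegative, with continuous distribution functions and finite second moments. The data are
$$X_{j,i}=\min(T_{j,i},C_{j,i}),\qquad \delta_{j,i}=1\{T_{j,i}\le C_{j,i}\}.$$
Let $\tau_j\le\infty$ be the right endpoint of the law of $X_{j,i}$. The null hypothesis is
$$H_0:\ P_0(t)=P_1(t)\quad\text{for all } t\in[0,\tau_1].$$

Put $p_j=P_j([0,\tau_j])$, and let $P_j'$ be $P_j$ conditioned on $[0,\tau_j]$. As is implicit in MP, we take $p_j>0$; otherwise no death is ever observed in sample $j$ and the statistics are undefined. We call an alternative *proportional* if $P_0'=P_1'$ and $p_0\ne p_1$. When $\tau_0=\tau_1$, this means that $P_0(t)=\beta P_1(t)$ on $[0,\tau_1]$ for a constant $\beta\neq1$.

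We establish the following.

- The tests in Theorem 1 of MP are consistent against every alternative that is not proportional. The censoring laws may differ, and the ratio $n_0/n_1$ is unrestricted.
- When $Q_0=Q_1$, which is the case in which MP describe permutation calibration as valid, the same proof gives consistency of the permutation test.
- The exception cannot be dropped, so the theorem as printed in MP is false. After one term is added to the statistic, its conclusion holds for all alternatives.

### 1.2 Outline

Section 2 writes both discrepancies as distances between means in a Hilbert space. Section 3 recalls the tests, and Section 4 states the theorem. Section 5 gives two examples showing that its restrictions are needed. The whole proof is in Appendix A, and the examples are verified in Appendix B.

## 2 Background on energy distance

Let $h$ be one of the following functions on $[0,\infty)^2$.

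- **Kernel case.** Here $h=K$ is a bounded continuous characteristic kernel, such as the Gaussian or Laplacian kernel.
- **Energy case.** Here $h(x,y)=-|x-y|^\alpha$ with $0<\alpha<2$. As MP note, $\alpha=2$ compares only the means.

Let $P,Q$ be probability measures with finite second moments. Their squared maximum mean discrepancy, or their $\alpha$-energy distance, is
$$D(P,Q)=\iint h\,dP\,dP+\iint h\,dQ\,dQ-2\iint h\,dP\,dQ .$$
It is classical (see Lyons, 2013; Sejdinovic et al., 2013) that there is a continuous map $\Phi$ into a separable Hilbert space such that
$$D(P,Q)=\Big\|\int\Phi\,dP-\int\Phi\,dQ\Big\|^2,\qquad\text{and}\qquad D(P,Q)=0\iff P=Q. \tag{1}$$

In the kernel case, $\Phi(x)=K(x,\cdot)$, and the second assertion is the definition of a characteristic kernel.

In the energy case, let $\Phi(x)$ be the function $u\mapsto b_\alpha(e^{\mathrm iux}-1)|u|^{-(1+\alpha)/2}$ in $L^2(\mathbb R;\mathbb C)$, regarded as a real Hilbert space. By scaling, $b_\alpha>0$ can be chosen so that $\|\Phi(x)-\Phi(y)\|^2=2|x-y|^\alpha$. Expanding the squares gives the identity in (1). The mean $\int\Phi\,dP$ determines the characteristic function of $P$, and hence $P$.

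In both cases $\int\|\Phi\|^2dP_j<\infty$.

## 3 Methodology

### 3.1 Construction of statistics

Let $Y_{j,i}=\#\{l:X_{j,l}\ge X_{j,i}\}$. The Kaplan–Meier weights, their total and the normalized weights are
$$W_{j,i}=\frac{\delta_{j,i}}{Y_{j,i}}\prod_{l:\,X_{j,l}<X_{j,i}}\Big(1-\frac{\delta_{j,l}}{Y_{j,l}}\Big),\qquad \hat p_j=\sum_iW_{j,i},\qquad w_{j,i}=\frac{W_{j,i}}{\hat p_j}. \tag{2}$$
Define
$$V_{jk}=\sum_{i,l}w_{j,i}w_{k,l}\,h(X_{j,i},X_{k,l}),\qquad U_j=\frac{\sum_{i\ne l}w_{j,i}w_{j,l}\,h(X_{j,i},X_{j,l})}{\sum_{i\ne l}w_{j,i}w_{j,l}} .$$
The four statistics (9)–(12) of MP are, for the two choices of $h$,
$$\theta_U=U_0+U_1-2V_{01}\qquad\text{and}\qquad\theta_V=V_{00}+V_{11}-2V_{01}.$$
We write $\theta$ for any of them. If a denominator vanishes we set $\theta=0$; the proof shows that the probability of this tends to zero. The test statistics, denoted $T_{\tilde\epsilon_\alpha}$ and $T_{\tilde\gamma_K^2}$ in MP, are $N\theta$, where $n=n_0+n_1$ and $N=n_0n_1/n$.

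By (1),
$$\theta_V=\|\hat\mu_0-\hat\mu_1\|^2,\qquad\text{where }\ \hat\mu_j=\sum_iw_{j,i}\Phi(X_{j,i}). \tag{3}$$

Normalization discards the totals $\hat p_j$. To retain them, we also consider
$$\theta^+=\theta+(\hat p_0-\hat p_1)^2 .$$

### 3.2 Permutation tests

Split the $n$ pairs $(X,\delta)$ uniformly at random into groups of sizes $n_0$ and $n_1$. Let $\theta^*$ be the statistic, including its weights, recomputed from these groups. The permutation $p$-value is $\Pr(\theta^*\ge\theta\mid\text{data})$, or its Monte Carlo average over uniformly drawn splits. In either case,
$$E(\text{$p$-value})=\Pr(\theta^*\ge\theta). \tag{4}$$

## 4 Theory

**Theorem 1.** *Assume the conditions of Section 1.1. Suppose that $\tau_0=\tau_1$, or that each $P_j$ is supported in $[0,\tau_j]$. Let $n_0,n_1\to\infty$. Then*
$$\theta\to D(P_0',P_1')\quad\text{in probability.}$$
*The limit is zero under $H_0$ and positive under every alternative that is not proportional. Under each such alternative:*

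1. *$\Pr(N\theta>c)\to1$ for any critical values $c=c_{n_0,n_1}$, random or not, such that $c/N\to0$ in probability;*
2. *if $Q_0=Q_1$, the permutation $p$-value tends to zero in probability.*

*For $\theta^+$ the limit is $D(P_0',P_1')+(p_0-p_1)^2$. It vanishes exactly under $H_0$, and conclusions 1 and 2 hold under every alternative.*

The proof in MP concerns tests with constant critical values, and conclusion 1 includes these. It also includes the exact $(1-a)$-quantiles of $N\theta$ under any fixed null model, for $0<a<1$. These quantiles are $o(N)$, because $\theta\to0$ in probability under that model. This is why no limiting null distribution is needed.

If each $P_j$ is supported in $[0,\tau_j]$, then $p_0=p_1=1$ and there are no proportional alternatives. In that case, which includes $\tau_0=\tau_1=\infty$, the statement of MP holds unchanged. The discrepancy in the remaining case comes from the last step of the proof of their Theorem 2. There, equality of two conditional laws on a set is identified with equality of the original laws on that set.

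## 5 Examples

Both examples satisfy all the hypotheses of Theorem 1 of MP. We write $\mathcal U[a,b]$ for the uniform law.

**Example 1 (proportional alternatives).** Let
$$Q_0=Q_1=\mathcal U[2,3],\qquad P_j=p_j\,\mathcal U[0,1]+(1-p_j)\,\mathcal U[4,5],$$
with distinct $p_0,p_1\in(0,1)$, and let $n_0/n\to\rho\in(0,1)$. Then $\tau_0=\tau_1=3$ and $H_0$ is false. Nevertheless, there is a null model of the same form under which $N\theta$ has the same continuous limit law. Hence any deterministic critical values with asymptotic level $a$ under that null model have asymptotic power at most $a$. For any level $a<1$ and suitable $p_0,p_1,\rho$, the permutation test based on $\theta_V$ is also inconsistent.

**Example 2 (permutations under unequal censoring).** Let $P_0(t)=t^2$ on $[0,1]$ and $Q_0=\mathcal U[1,2]$. Let $P_1=\mathcal U[0,2]$ and $Q_1(t)=1-e^{-t/(1-t)}$ on $[0,1)$. Then $\tau_0=\tau_1=1$ and $P_0'\ne P_1'$. Take $n_1=n_0^3$ and the energy statistic $\theta_V$ with $\alpha=1$. The permutation $p$-value tends to one in probability. So the condition $Q_0=Q_1$ cannot be deleted from conclusion 2.

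## 6 Final remarks

The proof uses less than is assumed. It needs no moment of the censoring times, no moment of the lifetimes in the kernel case, and only $E\,T_{j,i}^\alpha<\infty$ in the energy case. It gives convergence in probability, which is all that consistency requires. The strong laws cited in the introduction give almost sure convergence.

## Appendix A. Theoretical results

### A.1 The weights for fixed lifetimes

Consider one group of $m$ subjects with nonrandom lifetimes $0=t_0<t_1<\dots<t_m$. Their censoring times $C_1,\dots,C_m$ are i.i.d., with continuous survival function $G(t)=\Pr(C_1\ge t)$. Write $g_i=G(t_i)$ and $\delta_i=1\{C_i\ge t_i\}$, and let $W_i$ be the Kaplan–Meier weight of subject $i$.

**Lemma 1.** *If $g_i>0$, then*
$$E(mW_i)\le1\qquad\text{and}\qquad E\Big|mW_i-\frac{\delta_i}{g_i}\Big|\le\frac1{g_i\sqrt{m-i+1}} .$$

*Proof.* If $B\sim\mathrm{Bin}(r-1,q)$ with $q>0$, the identity $\frac r{b+1}\binom{r-1}b=\binom r{b+1}$ gives the familiar formula (Chao and Strawderman, 1972)
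$$E\,\frac r{B+1}=\frac{1-(1-q)^r}{q}\le\frac1q. \tag{A.1}$$

Put
$$R_k=\#\{l\ge k:C_l\ge t_{k-1}\},\qquad Y_k=\#\{l\ge k:C_l\ge t_k\}.$$
Then $Y_k$ is the number at risk at $t_k$, $R_1=m$, and $R_{k+1}=Y_k-\delta_k$. If $\delta_i=0$, then $W_i=0$. If $\delta_i=1$, then (2) reads
$$mW_i=\frac m{Y_i}\prod_{k<i}\frac{R_{k+1}}{Y_k}=\frac1{L_i},\qquad\text{where }\ L_k=\prod_{l\le k}\frac{Y_l}{R_l}\le1,\quad L_0=1 .$$

Condition on $\delta_i=1$, and write $E_i$ for the resulting expectation. Let $k\le i$, and condition also on which censoring times fall before $t_{k-1}$ and on their values. This fixes $L_{k-1}$ and $R_k$. Subject $i$ is counted in both $R_k$ and $Y_k$, so
$$Y_k-1\sim\mathrm{Bin}(R_k-1,q_k),\qquad q_k=g_k/g_{k-1}.$$
By (A.1), the conditional mean of $R_k/Y_k$ is at most $1/q_k$. The conditional mean of $Y_k/R_k$ is $q_k+(1-q_k)/R_k$. Since $L_{k-1}\le1$, it follows that
$$E_i\frac{g_k}{L_k}\le E_i\frac{g_{k-1}}{L_{k-1}},\qquad\quad E_i\frac{L_k}{g_k}\le E_i\frac{L_{k-1}}{g_{k-1}}+\Big(\frac1{g_k}-\frac1{g_{k-1}}\Big)E_i\frac1{R_k}. \tag{A.2}$$

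Let $r=m-i+1$. We have $R_k\ge Y_i$, and $Y_i-1\sim\mathrm{Bin}(r-1,g_i)$ given $\delta_i=1$. So (A.1) gives $E_i(1/R_k)\le1/(rg_i)$. Summing (A.2) over $k\le i$, we find that $M=g_i/L_i$ satisfies
$$E_iM\le1,\qquad E_i\frac1M\le1+\frac1{rg_i^2}.$$
By the Cauchy–Schwarz inequality,
$$\big(E_i|M-1|\big)^2\le E_iM\cdot E_i\frac{(M-1)^2}{M}\le E_i\Big(M+\frac1M-2\Big)\le\frac1{rg_i^2}.$$
Since $\Pr(\delta_i=1)=g_i$, the two expectations in the lemma equal $E_iM$ and $E_i|M-1|$. ∎

**Lemma 2.** *Let $v_1,\dots,v_m$ be fixed vectors in a Hilbert space, and let $0<\eta\le1$. Put $\kappa^2=\frac1m\sum_i\|v_i\|^2$ and $\pi=\frac1m\#\{i:0<g_i<\eta\}$. Then*
$$E\Big\|\sum_iW_iv_i-\frac1m\sum_{i:\,g_i>0}v_i\Big\|\le2\kappa\Big(\sqrt\pi+\frac1\eta\sqrt{\frac{1+\log m}m}\,\Big).$$

*Proof.* If $g_i=0$, then $W_i=0$ almost surely.

If $0<g_i<\eta$, Lemma 1 gives $E|mW_i-1|\le2$. By Cauchy–Schwarz, these indices contribute at most $2\kappa\sqrt\pi$.

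If $g_i\ge\eta$, write $mW_i-1=(mW_i-\delta_i/g_i)+(\delta_i/g_i-1)$. By Lemma 1 and Cauchy–Schwarz, the first terms contribute at most
$$\frac1{m\eta}\sum_i\frac{\|v_i\|}{\sqrt{m-i+1}}\le\frac\kappa\eta\sqrt{\frac{1+\log m}m}.$$
The second terms are independent and centered, with variance at most $1/\eta$. They contribute at most $\kappa/\sqrt{m\eta}$, which does not exceed the last bound. ∎

### A.2 Consistency

*Proof of Theorem 1.* We treat observed and permuted groups together. Consider a group of size $m\in\{n_0,n_1\}$, with lifetimes $T_1,\dots,T_m$, of either of two kinds:

- sample $j$, in which case we put $\bar P=P_j$ and $G=1-Q_j$;
- when $Q_0=Q_1$, one group of a random split, in which case we put $\bar P=(n_0P_0+n_1P_1)/n$ and $G=1-Q_0$.

Given all the lifetimes and the split, the censoring times in the group are i.i.d. with survival function $G$. So Lemmas 1 and 2 apply conditionally. Let $A=\{t:G(t)>0\}$. When $G=1-Q_j$, the sets $A$ and $[0,\tau_j]$ differ by a $P_j$-null set. Note also that $X_i=T_i$ whenever $W_i\ne0$.

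**Step 1: averages.** Let $f$ be a real or Hilbert-valued function with $F^2=\int\|f\|^2d(P_0+P_1)<\infty$. Apply Lemma 2 with $v_i=f(T_i)$. Since $\bar P\le P_0+P_1$, we have $E\kappa^2\le F^2$ and $E\pi\le(P_0+P_1)(0<G<\eta)$. By Cauchy–Schwarz,
$$E\Big\|\sum_iW_if(T_i)-\frac1m\sum_i(1_Af)(T_i)\Big\|\le2F\Big(\sqrt{(P_0+P_1)(0<G<\eta)}+\frac1\eta\sqrt{\frac{1+\log m}m}\,\Big).$$
The right side tends to zero when we let $m\to\infty$ and then $\eta\to0$.

The ordinary average on the left has mean $\int_Af\,d\bar P$ and mean squared error at most $2F^2/m$. For an observed sample this follows from independence. For a permuted group, the average over all $n$ lifetimes has variance at most $F^2/n$, and drawing $m$ of them without replacement adds at most $F^2/m$. Therefore
$$\sum_iW_if(T_i)-\int_Af\,d\bar P\to0\quad\text{in probability.} \tag{A.3}$$

Take $f=1$ and $f=\Phi$. Since $\bar P(A)\ge\min(p_0,p_1)>0$ and $\int_A\Phi\,d\bar P$ is bounded, we obtain
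$$\hat p-\bar P(A)\to0,\qquad\hat\mu-\frac1{\bar P(A)}\int_A\Phi\,d\bar P\to0\qquad\text{in probability.} \tag{A.4}$$

**Step 2: diagonal terms.** Apply Lemma 2 in the same way, taking for $v_1,\dots,v_m$ the standard basis of $\mathbb R^m$. This gives
$$E\Big(\sum_iW_i^2\Big)^{1/2}\le m^{-1/2}+o(1).$$
Hence $s=\sum_iw_i^2\to0$ in probability. The within-group terms $U$ and $V$ of Section 3.1 satisfy
$$|U-V|=\frac{\big|sV-\sum_iw_i^2h(T_i,T_i)\big|}{1-s}\le\frac s{1-s}\Big(|V|+\sup_x|h(x,x)|\Big).$$
In the kernel case the last factor is bounded. In the energy case $h(x,x)=0$ and $|V|\le2\hat p^{-1}\sum_iW_iT_i^\alpha$. This is bounded in probability, because $E\sum_iW_iT_i^\alpha\le\int t^\alpha\,d\bar P(t)$ by Lemma 1. Thus $\theta_U-\theta_V\to0$ in probability, for observed and for permuted groups.

**Step 3: the tests.** For the observed samples, (A.4) says that $\hat p_j\to p_j$ and $\hat\mu_j\to\int\Phi\,dP_j'$. By (1), (3) and Step 2,
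$$\theta\to D(P_0',P_1'),\qquad\theta^+\to D(P_0',P_1')+(p_0-p_1)^2\qquad\text{in probability.}$$
The two groups of a random split share the same $\bar P$ and $A$. So the same reasoning shows that the permuted versions of $\theta$ and $\theta^+$ tend to zero in probability.

Next, $H_0$ holds if and only if $p_0=p_1$ and $P_0'=P_1'$. This is immediate when $\tau_0=\tau_1$. When each $P_j$ is supported in $[0,\tau_j]$, both conditions say that $P_0=P_1$. Together with (1), this gives the assertions about when the limits vanish.

Finally, suppose that $\theta$ has limit $d>0$. Then $\Pr(N\theta>c)=\Pr(\theta>c/N)\to1$. If $Q_0=Q_1$, then (4) gives
$$E(\text{$p$-value})\le\Pr(\theta^*>d/2)+\Pr(\theta\le d/2)\to0 .$$
The same two lines apply to $\theta^+$. ∎

## Appendix B. Verification of the examples

Nothing in this appendix is used in the proof of Theorem 1.

### B.1 Example 1

We use the central limit theorem in a separable Hilbert space: for i.i.d. centered vectors $\xi_i$ with $E\|\xi_1\|^2<\infty$, the sums $m^{-1/2}\sum_{i\le m}\xi_i$ converge in law to a centered Gaussian vector with the same covariance (Ledoux and Talagrand, 1991, Chapter 10).

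Let $Z$ be the squared norm of this Gaussian vector when $\xi_1=\Phi(S)-E\Phi(S)$ and $S\sim\mathcal U[0,1]$. By (1), $\Phi$ is injective, so the covariance is nonzero. Hence $Z$ has a continuous law on $(0,\infty)$.

All deaths precede all censorings. So the $M_j$ deaths of sample $j$ each receive normalized weight $1/M_j$. Given the censoring indicators, the death times are i.i.d. $\mathcal U[0,1]$, and $M_j/n_j\to p_j$ in probability. By (3),
$$N\theta_V\to\lambda Z\ \text{ in law},\qquad\lambda=\frac{1-\rho}{p_0}+\frac\rho{p_1}.$$
For either choice of $h$, a direct calculation gives
$$(M_j-1)(V_{jj}-U_j)=\sum_iw_{j,i}\|\Phi(X_{j,i})\|^2-\|\hat\mu_j\|^2,$$
which tends to $E\|\xi_1\|^2=EZ$ in probability. Hence $N\theta_U\to\lambda(Z-EZ)$ in law.

The null model in which both $p_j$ are replaced by $1/\lambda\in(0,1)$ gives the same limits. Since the limit laws are continuous, the distribution functions converge uniformly. So the rejection probabilities under the two models differ by $o(1)$, whatever deterministic critical values are used.

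For the permutation test, put $\bar p=\rho p_0+(1-\rho)p_1$. In each group of a random split, the proportion of deaths tends to $\bar p$. The same argument gives $N\theta_V^*\to\lambda^*Z$ in law, with $\lambda^*=1/\bar p$. Let $b^2=\lambda/\lambda^*=\bar p^{\,2}/(p_0p_1)$. Comparing both scaled statistics with $\sqrt{\lambda\lambda^*}$ in (4) gives
$$\liminf E(\text{$p$-value})\ge\Pr(Z\le1/b)-\Pr(Z\le b).$$
Take $p_0=\varepsilon/2$, $p_1=1/2$ and $\rho=1-\varepsilon$. Then $b^2\le4\varepsilon$, so the right side exceeds any given $a<1$ when $\varepsilon$ is small. Consistency at level $a$ would force $\limsup E(\text{$p$-value})\le a$. ∎

### B.2 Example 2

For $\alpha=1$ we may take $\Phi(x)=\sqrt2\,1_{[0,x]}\in L^2(\mathbb R)$, which gives $D(P,Q)=2\int(P(t)-Q(t))^2dt$. Here $P_0'(t)=t^2$ and $P_1'(t)=t$ on $[0,1]$. By Theorem 1, $\theta_V\to1/15$ in probability.

Put $u=1-n_0^{-1/2}$. We have $u^{2n_0}\to0$, $n_1(1-Q_1(u))\to0$ and $n_0^2/n\to0$. So, with probability tending to one, the largest observation is a death from sample 0, and the random split puts all of sample 0 into the large group.

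Given such a split, the small group is a sample from population 1. By (A.3), its normalized Kaplan–Meier distribution function tends to $t$ for each $t\in(0,1)$.

The large group consists of sample 0 and of $n_1-n_0$ subjects from population 1. By (A.3), the Kaplan–Meier distribution function of the latter subjects alone tends to $t/2$. For fixed $t<1$, their risk sets up to time $t$ have size at least a constant times $n_1$, with probability tending to one. Adding sample 0 changes each of the at most $n_1$ factors of the Kaplan–Meier product by $O(n_0/n_1^2)$. It also introduces at most $n_0$ factors of the form $1-O(1/n_1)$. So the limit is still $t/2$.

With probability tending to one, the last observation of the large group is a death. Its weights then already sum to one, and normalization has no effect. All observations lie in $[0,1]$, so bounded convergence gives
$$\theta_V^*\to2\int_0^1(t-t/2)^2dt=\frac16>\frac1{15}\qquad\text{in probability.}$$
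By (4), the $p$-value tends to one in probability. ∎

## References

Bose, A. and Sen, A. (1999). The strong law of large numbers for Kaplan–Meier U-statistics. *J. Theoret. Probab.* **12**, 181–200.

Chao, M. T. and Strawderman, W. E. (1972). Negative moments of positive random variables. *J. Amer. Statist. Assoc.* **67**, 429–431.

Fernández, T. and Rivera, N. (2020). Kaplan–Meier V- and U-statistics. *Electron. J. Stat.* **14**, 1872–1916.

Fernández, T. and Rivera, N. (2021). A reproducing kernel Hilbert space log-rank test for the two-sample problem. *Scand. J. Stat.* **48**. arXiv:1904.05187.

Gretton, A., Borgwardt, K. M., Rasch, M. J., Schölkopf, B. and Smola, A. (2012). A kernel two-sample test. *J. Mach. Learn. Res.* **13**, 723–773.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169–192.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

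Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* **41**, 3284–3305.

Matabuena, M. (2019). Energy distance and kernel mean embedding for two sample survival test. arXiv:1901.00833.

Matabuena, M. and Madrid Padilla, O. H. (2019). Energy distance and kernel mean embeddings for two-sample survival testing. arXiv:1912.04160. A later version was accepted by *REVSTAT* in 2024. All statements and numbering cited here refer to the arXiv version.

Mauro, D. (1985). A combinatoric approach to the Kaplan–Meier estimator. *Ann. Statist.* **13**, 142–149.

Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2020). Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.

Satten, G. A. and Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *Amer. Statist.* **55**, 207–210.

Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* **41**, 2263–2291.

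Stute, W. and Wang, J.-L. (1993a). The strong law under random censorship. *Ann. Statist.* **21**, 1591–1607.

Stute, W. and Wang, J.-L. (1993b). Multi-sample U-statistics for censored data. *Scand. J. Stat.* **20**, 369–374.

Székely, G. J. and Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *J. Statist. Plann. Inference* **143**, 1249–1272.
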